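\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{\ensuremath{\boldsymbol{\mathcal{H}}}\!\!}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
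\newcommand{\cB}{\mathcal{B}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Hyp}[1]{$\mathcal{H}$\ref{#1}}
\newcommand{\step}[2]{\par\medskip\noindent\emph{$\blacktriangleright$ Step~#1. #2.}\par\nopagebreak\noindent}

\title{The {\L}ojasiewicz Growth Exponent of Deep Networks\\ and the Speed of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Convergence rates of nonconvex stochastic gradient descent (SGD) are expressed through {\L}ojasiewicz exponents, which are rarely known for nonlinear neural networks.
We consider the population square loss of a tanh network of any depth that is wider than the network generating the data, and we determine exactly its worst growth exponent over the global minimizers without constant neurons.
This exponent is an explicit function of the numbers of excess neurons in the layers.
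When each of these numbers is at least two, it is comparable to their product, hence exponential in the depth.
We also prove that, with positive probability, SGD approaches the set of minimizers at a polynomial rate whose exponent is comparable to the inverse of this product.
An almost sure upper bound matches this exponent up to a factor of two.
\end{abstract}

\section*{Introduction}

Neural networks are routinely given more neurons than their task requires, and are then trained by stochastic gradient descent (SGD).
The surplus often helps SGD find its way toward a global minimizer.
It also makes the minimizers degenerate, because redundant neurons can nearly cancel one another.
A mathematical account of training should say how degenerate the minimizers become, and how much this slows the algorithm down.

The standard measures of degeneracy go back to {\L}ojasiewicz~\cite{Loj65}.
If $F$ is analytic and $\theta_\star$ belongs to its set $\cZ$ of global minimizers, there are $c,\nu>0$ and $\beta\in(0,1)$ such that, near $\theta_\star$,
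\begin{equation*}
F(\theta)-\inf F\geq c\dist(\theta,\cZ)^\nu
\qquad\text{and}\qquad
\|\nabla F(\theta)\|\geq c\,(F(\theta)-\inf F)^\beta .
\end{equation*}
The smallest such $\nu$ and $\beta$ are the \emph{growth exponent} and the \emph{gradient exponent} at $\theta_\star$.
The second inequality implies the first one with $\nu=\frac1{1-\beta}$~\cite[Fact~2.5]{JO26}.
\cite{Tad15,DK24,QMM24,Lou24} build a convergence theory for SGD on the second inequality.
The resulting rates and learning schedules depend on $\beta$, which analyticity alone does not quantify.
Accordingly, \cite{Lou24} closes by asking how the {\L}ojasiewicz exponent depends on the architecture of a neural network.
\medskip

Sharp answers exist for linear networks.
\cite{JO26} computes exponents of matrix factorization and related problems, and \cite{ERA26} finds the worst-case gradient exponent $1-\frac1{2q}$ for a product of $q$ matrices.
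There, $\frac1{1-\beta}$ is linear in the depth.

For tanh networks, \cite{Fef94,VB21} show that the function computed by a network without redundant neurons determines its weights up to symmetry.
\cite{GT26} proves that the parametrization has full rank exactly at such networks, which gives $\nu=2$ in the absence of redundancy; see also \cite{BGMP26} for one hidden layer.
In the presence of redundancy, \cite{Sim+21} describes the geometry of the minimizers, and \cite{LZZ23} shows for one hidden layer that linear convergence fails on some of their branches.
\cite{XD23} obtains a loss decay of order $n^{-3}$ when several ReLU neurons learn a single one by gradient descent.
We are not aware of any formula for the exponent of a deep nonlinear network with redundant neurons.
\medskip

We study a tanh network with $L$ hidden layers, whose layer $l$ has $e_l$ more neurons than that of the network generating the data.
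We call a minimizer \emph{live} if none of its hidden neurons is constant. Our results are the following.
\begin{itemize}
\item
Theorem~\ref{thm:exponent} shows that the largest growth exponent at a live minimizer is exactly $2k$, for an explicit integer $k$ depending only on $e_1,\dots,e_L$. If all the $e_l$ are positive,
\begin{equation*}
k=1+(e_L+1)\big(1+e_{L-1}+e_{L-1}e_{L-2}+\dots+e_{L-1}\cdots e_1\big).
\end{equation*}
\item
Corollary~\ref{crl:beta} deduces that the largest gradient exponent is at least $1-\frac1{2k}$. We do not prove that this lower bound is an equality.
\item
Theorem~\ref{thm:upper} shows that SGD approaches live minimizers almost surely at least as fast as $\Sigma_n^{-1/(2k)}$, where $\Sigma_n$ is the sum of the first $n$ learning rates.
\item
Theorem~\ref{thm:lower} shows that, if all $e_l\geq2$, then with positive probability the rate is exactly $\Sigma_n^{-1/(2\kappa-2)}$, where $\kappa=e_1\cdots e_{L-1}(e_L+1)$ satisfies $\kappa\leq k\leq2\kappa-2$. Corollary~\ref{crl:cost} converts both rates into iteration counts.
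\end{itemize}

Section~\ref{sec:results} gives the framework, states the results and compares them with earlier ones.
Sections~\ref{sec:exponent} and~\ref{sec:rates} contain the proofs, which rely on the ancillary results of Appendix~\ref{apx}.

\section{Stochastic Gradient Descent on Deep Networks}
\label{sec:results}

Let $\sigma=\tanh$.
A network with $L\geq1$ hidden layers has nonempty finite sets of neurons $I_1,\dots,I_{L+1}$, the last one being a singleton.
Its \emph{preactivations} are the functions of $x\in\R^d$ given by
\begin{equation*}
z_j=b_j+\sum_{i=1}^dw_{ji}x_i,\quad j\in I_1,
\qquad
z_j=b_j+\sum_{i\in I_l}w_{ji}\sigma(z_i),\quad j\in I_{l+1},\;1\leq l\leq L.
\end{equation*}
The \emph{row} of a neuron $j$ consists of its bias $b_j$ and its incoming weights $w_{ji}$.
The parameter $\theta\in\R^m$ collects all the rows, and $\cN_\theta$ is the preactivation of the output neuron.
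The network is \emph{live} if no hidden preactivation is constant.
Live parameters form an open set of full Lebesgue measure.

We consider the regression problem
\begin{equation}\label{eq:SO}
\min_{\theta\in\R^m}\big\{F(\theta)=\E[(Y-\cN_\theta(X))^2]\big\}.
\tag{SO}
\end{equation}
We call $\cN_\theta$ the student, and suppose that the regression function is computed by a second network $\cN^\circ$, the teacher, with layers $I^\circ_1,\dots,I^\circ_{L+1}$.

\begin{assumption}\label{asp:data}
$(X,Y)$ has compact support in $\R^d\times\R$, the support of $X$ has nonempty interior, and $\E[Y|X]=\cN^\circ(X)$.
\end{assumption}

\begin{assumption}\label{asp:teacher}
The teacher is live, no two neurons of one of its layers have equal or opposite preactivations, and each of its hidden neurons has a nonzero outgoing weight. Moreover,
\begin{equation*}
e_l\coloneqq|I_l|-|I_l^\circ|\geq0,\quad1\leq l\leq L.
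\end{equation*}
\end{assumption}

\Hyp{asp:data} allows noisy labels, so no interpolation condition is imposed.
The first part of \Hyp{asp:teacher} is a normalization: any network computing a nonconstant function can be brought to this form by deleting and merging neurons.
By the compactness of the data, $F$ is analytic. We write
\begin{equation*}
G(\theta)\coloneqq F(\theta)-\inf F=\E[(\cN_\theta(X)-\cN^\circ(X))^2],
\qquad
\cZ\coloneqq G^{-1}(0)=\{\theta\colon\cN_\theta=\cN^\circ\}.
\end{equation*}

\begin{example}\label{exp:copy}
Fix a teacher neuron $o_l$ in each hidden layer, and let $\zeta_l$ be its preactivation.
Declare $e_l+1$ student neurons of layer $l$, numbered $0,\dots,e_l$, to be copies of $o_l$.
Match the other student neurons, the \emph{single copies}, one to one with the other teacher neurons of their layer.
The \emph{main copy} of a teacher neuron is its single copy, or its copy numbered $0$.

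Give each student neuron the row of the neuron it copies. Beyond the first layer, attach these weights to the main copies in the previous layer and set the remaining weights to zero.
Every student neuron then has the preactivation of the neuron it copies.
The resulting parameter $\theta^\flat$ is a live minimizer, which we call the \emph{plain copy}.
\end{example}

\subsection{Exponent Analysis}

Define
\begin{equation}\label{eq:k}
k_1\coloneqq1,\qquad k_{l+1}\coloneqq1+e_lk_l,\qquad
k\coloneqq\max\{1+(e_l+1)k_l\colon1\leq l\leq L,\;e_l\geq1\},
\end{equation}
with $k\coloneqq1$ if all the $e_l$ vanish. Note that $k\geq k_l$ for $1\leq l\leq L+1$.
The results of this subsection are proven in Section~\ref{sec:exponent}.

\begin{theorem}\label{thm:exponent}
Assume \Hyp{asp:data}--\ref{asp:teacher} hold. Then,
\begin{enumerate}[\bf(i)]
\item
for every live $\theta_\star\in\cZ$, there is $c>0$ such that, on a neighborhood of $\theta_\star$,
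\begin{equation*}
F(\theta)-\inf F\geq c\dist(\theta,\cZ)^{2k};
\end{equation*}
\item
at the plain copy $\theta^\flat$, the exponent $2k$ cannot be replaced by a smaller one.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{crl:beta}
Under \Hyp{asp:data}--\ref{asp:teacher}, the gradient exponent at $\theta^\flat$ is at least $1-\frac1{2k}$.
\end{corollary}

\begin{example}
For one hidden layer with $e_1\geq1$, $k=e_1+2$.
With one excess neuron in each layer, $k=2L+1$.
With two, $k=3\cdot2^L-2$.
Four hidden layers with three excess neurons each give $k=161$, hence a gradient exponent of at least $1-\frac1{322}$.
\end{example}

The worst growth exponent thus depends neither on the data distribution, nor on the input dimension, nor on the size or the weights of the teacher.
The case $k=1$ is the nondegenerate situation of~\cite{GT26}.
Compared with the linear networks of~\cite{ERA26}, the contributions of the layers multiply instead of adding up.
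The reason is that $e+1$ almost identical neurons can form a finite difference of order $e$ of $\sigma$.
This turns a perturbation of size $\delta$ into one of size $\delta^e$, and the next layer can repeat the operation on the result.
Theorem~\ref{thm:exponent}(i) shows that no other arrangement near a live minimizer cancels to a higher order.

For one hidden layer, the mechanism is familiar from overfitted finite mixtures, where distances between parameters are controlled by moments~\cite{HK18,WY20}.
Singular learning theory~\cite{Wat09} studies the same degeneracies through a different invariant, which measures the volume of the sublevel sets of $G$.

\begin{remark}\label{rmk:live}
Liveness cannot be dropped from Theorem~\ref{thm:exponent}(i).
Let $L=1$ and $e_1=e\geq3$.
Choose nonzero reals $a_i$ such that $\sum_{i=1}^ea_ii^{2j-1}=0$ for $1\leq j<e$, and append the neurons $ta_i\sigma(itx_1)$, $1\leq i\leq e$, to the teacher.
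Then $G=\mathrm{O}(t^{4e})$, while Lemma~\ref{lmm:independence} shows that the distance to $\cZ$ is of order $t$.
Here $4e>2k$.
\end{remark}

\subsection{Convergence Rate Analysis}

Let $(X_n,Y_n)_{n\geq1}$ be independent copies of $(X,Y)$, independent of $\theta_0$, and consider
\begin{equation}\label{eq:SGD}
\theta_n=\theta_{n-1}-\gamma_ng_n(\theta_{n-1}),
\qquad g_n(\theta)\coloneqq\nabla_\theta(Y_n-\cN_\theta(X_n))^2,\quad n\geq1.
\tag{SGD}
\end{equation}
The results of this subsection are proven in Section~\ref{sec:rates}.

\begin{assumption}\label{asp:gamma}
The learning rates are positive and deterministic, $\Sigma_n\coloneqq\sum_{j=1}^n\gamma_j\to\infty$, and $\sum_{n\geq1}\gamma_n^2\Sigma_n^2<\infty$.
\end{assumption}

This covers $\gamma_n=\Theta(n^{-s})$ with $s\in(\frac34,1]$, which is the range in which \cite[\S1.3]{Lou24} studies iterate convergence for Lipschitz gradients.
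Let $\mathbb{A}$ be the event that $(\theta_n)_{n\geq0}$ is bounded and that all its accumulation points are live minimizers.

\begin{theorem}\label{thm:upper}
Under \Hyp{asp:data}--\ref{asp:gamma}, almost surely on $\mathbb{A}$,
\begin{equation*}
F(\theta_n)-\inf F=\mathrm{O}(\Sigma_n^{-1})
\qquad\text{and}\qquad
\dist(\theta_n,\cZ)=\mathrm{O}\big(\Sigma_n^{-\frac1{2k}}\big).
\end{equation*}
\end{theorem}

The first bound is a standard consequence of the gradient inequality, in the spirit of~\cite{Tad15,QMM24}.
The second one follows from it and Theorem~\ref{thm:exponent}.

The cancellations behind Theorem~\ref{thm:exponent}(ii) require precise algebraic relations between the weights of all the layers.
One could therefore hope that a randomly initialized, noisy algorithm never meets them.
The next theorem shows that such relations attract SGD.

\begin{assumption}\label{asp:support}
The law of $\theta_0$ has support $\R^m$.
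For some $x_0\in\R^d$, the support of $(X,Y)$ contains $(x_0,y)$ for all $y$ close to $\cN^\circ(x_0)$.
\end{assumption}

For instance, $\theta_0$ may be Gaussian and the label noise uniform on an interval.

\begin{theorem}\label{thm:lower}
Assume that \Hyp{asp:data}--\ref{asp:support} hold and that $e_l\geq2$ for all $l$.
Let $\kappa\coloneqq e_1\cdots e_{L-1}(e_L+1)$.
Then, with positive probability, $(\theta_n)_{n\geq0}$ converges to a live minimizer $\theta_\star$, and
\begin{equation*}
\dist(\theta_n,\cZ)=\Theta\big(\Sigma_n^{-\frac1{2\kappa-2}}\big),
\qquad
\|\theta_n-\theta_\star\|=\Theta\big(\Sigma_n^{-\frac1{2\kappa-2}}\big),
\qquad
F(\theta_n)-\inf F=\Theta\big(\Sigma_n^{-\frac\kappa{\kappa-1}}\big).
\end{equation*}
\end{theorem}

\begin{remark}
If all $e_l\geq2$, an induction gives $e_1\cdots e_{l-1}\leq k_l\leq2e_1\cdots e_{l-1}-1$, whence $\kappa\leq k\leq2\kappa-2$.
The exponents of $\dist(\theta_n,\cZ)$ in Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore differ by a factor of at most two.
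Moreover,
\begin{equation*}
\frac k\kappa=\sum_{l=1}^L\frac1{e_1\cdots e_{l-1}}+\frac1\kappa\leq1+\frac2{e_1},
\end{equation*}
so this factor tends to one as $e_1\to\infty$, uniformly in the depth.
\end{remark}

\begin{corollary}\label{crl:cost}
In the setting of Theorem~\ref{thm:lower}, let $\gamma_n=\Theta(n^{-s})$ with $s\in(\frac34,1)$.
Let $n_\varepsilon$ be the first time from which $\dist(\theta_n,\cZ)$ stays below $\varepsilon$.
As $\varepsilon\to0$, $n_\varepsilon=\mathrm{O}(\varepsilon^{-2k/(1-s)})$ almost surely on $\mathbb{A}$, and $n_\varepsilon=\Theta(\varepsilon^{-(2\kappa-2)/(1-s)})$ on a subset of $\mathbb{A}$ of positive probability.
\end{corollary}

The rates in~\cite{Tad15,QMM24,Lou24} are upper bounds involving an unspecified exponent.
In~\cite{XD23} the rate is exact, but its exponent is the same for every positive number of excess neurons.
Theorem~\ref{thm:lower} gives an exact rate whose exponent deteriorates with each excess neuron, and exponentially with the depth.
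The deterioration mostly affects the parameters: by Theorem~\ref{thm:upper}, the excess loss on $\mathbb{A}$ is $\mathrm{O}(\Sigma_n^{-1})$ for every architecture.

\section{Exponent Analysis Proofs}
\label{sec:exponent}

From now on, $c$ and $C$ denote positive constants whose values may vary.
An \emph{arc} is an analytic map $t\mapsto\theta(t)$ defined near $t=0$.
We prove Theorem~\ref{thm:exponent} by comparing orders of vanishing along arcs.
The order $\ord h$ of a power series $h$ in $t$ over a field is the index of its first nonzero coefficient, with $\ord0=\infty$.
It satisfies $\ord(hh')=\ord h+\ord h'$ and $\ord(h+h')\geq\ord h\wedge\ord h'$.

Fix an arc such that $\theta(0)$ is a live minimizer, and let
\begin{equation*}
R\coloneqq\cN_{\theta(t)}-\cN^\circ,\qquad p\coloneqq\ord R\in[1,\infty].
\end{equation*}
If $p<\infty$, the leading coefficient of $R$ is a nonzero analytic function of $x$. By \Hyp{asp:data},
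\begin{equation}\label{eq:order:G}
G(\theta(t))\sim ct^{2p}\quad\text{as }t\to0.
\end{equation}

Regard the student and the teacher as one network with layers $J_l\coloneqq I_l\sqcup I_l^\circ$, with zero weights between the two parts.
Negating the row and the outgoing weights of a hidden student neuron is an isometry of $\R^m$ that preserves $\cN_\theta$.
We may thus assume that, at $t=0$, no two neurons of a hidden layer $J_l$ have opposite preactivations.
A \emph{cluster} of layer $l\leq L$ is a maximal subset of $J_l$ whose neurons have the same preactivation at $t=0$.
It contains at most one teacher neuron.

Let $\K_l$ be the field generated over $\R$ by $x_1,\dots,x_d$ and by the exponentials of the preactivations of layers $1,\dots,l$ at $t=0$.
By induction, the Taylor series in $t$ of $z_i$, $i\in J_l$, belongs to $\K_{l-1}[[t]]$.
A \emph{combination over layer $l$} is an expression
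\begin{equation}\label{eq:combination}
h=b+\sum_{i\in J_l}a_i\sigma(z_i),\qquad b,a_i\in\R[[t]],
\end{equation}
considered together with its coefficients. For $B\subset J_l$, we write $a(B)\coloneqq\sum_{i\in B}a_i$.

The first lemma reduces a combination, at any depth, to a moment problem in one variable over $\K_{l-1}[[t]]$.
Its last point is a form of the interpolation argument used for finite mixtures~\cite{HK18,WY20}.

\begin{lemma}\label{lmm:moments}
Let $h$ be as in \eqref{eq:combination}, let $\cC$ be a cluster of layer $l$, and let $A\subset\cC$ be a nonempty set such that $a_i=0$ on $\cC\setminus A$. Then,
\begin{enumerate}[\bf(i)]
\item
$\ord b\geq\ord h$, and $\ord\sum_{i\in A}a_iP(z_i)\geq\ord h$ for every polynomial $P$ with coefficients in $\K_{l-1}[[t]]$;
\item
$\ord h\leq\ord a_i+\sum_{i'\in A\setminus\{i\}}\ord(z_i-z_{i'})$ for all $i\in A$;
\item
if $B\subset A$ and $q\in[0,\infty)$ satisfy $\ord(z_i-z_{i'})\leq q$ for all $i\in B$ and $i'\in A\setminus B$, then
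\begin{equation*}
\ord a(B)\geq\ord h-(|A|-1)q.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf(i)}\ Let $\zeta_\cC\in\K_{l-1}$ be the preactivation of a cluster $\cC$ at $t=0$. Expanding $\sigma$,
\begin{equation*}
h=b+\sum_{\cC}\sum_{j\geq0}\frac{\sigma^{(j)}(\zeta_\cC)}{j!}\mu_j(\cC),
\qquad
\mu_j(\cC)\coloneqq\sum_{i\in\cC}a_i(z_i-\zeta_\cC)^j\in t^j\K_{l-1}[[t]].
\end{equation*}
By Lemma~\ref{lmm:independence}, the functions $1$ and $\sigma^{(j)}(\zeta_\cC)$ are linearly independent over $\K_{l-1}$.
If the coefficient of $t^n$ vanishes in $h$, it therefore vanishes in $b$ and in every $\mu_j(\cC)$.
Expanding $P$ around $\zeta_\cC$ gives the claim.
\medskip

\noindent{\bf(ii)}\ Apply (i) to $P(z)=\prod_{i'\in A\setminus\{i\}}(z-z_{i'})$.
\medskip

\noindent{\bf(iii)}\ For $E\subsetneq A$, let $S(E)\coloneqq\sum_{i\in B}a_i\prod_{j\in E}(z_i-z_j)$.
We show by downward induction on $|E|$ that $\ord S(E)\geq\ord h-(|A|-1-|E|)q$.
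If $E\supset B$, then $S(E)=0$.
If $E\supset A\setminus B$, the sum can be extended to all $i\in A$, and (i) applies.
Otherwise, there are $i\in B\setminus E$ and $i'\in(A\setminus B)\setminus E$, and the bound follows from
\begin{equation*}
(z_{i'}-z_i)S(E)=S(E\cup\{i\})-S(E\cup\{i'\}).
\end{equation*}
Finally, $S(\varnothing)=a(B)$.
\end{proof}

The second lemma carries the output error back through the layers without any loss of order.

\begin{lemma}\label{lmm:teacher}
Let $o\in I_l^\circ$, $1\leq l\leq L$, and let $\cC$ be its cluster. Then,
\begin{enumerate}[\bf(i)]
\item
there are $o'\in I^\circ_{l+1}$ and $\alpha_j\in\R[[t]]$ such that $h_o\coloneqq z_{o'}-\sum_{j\in I_{l+1}}\alpha_jz_j$ has order at least $p$ and, as a combination over layer $l$, has a nonzero constant coefficient at $o$;
\item
$\cC$ contains a student neuron, and $\sum_{i\in\cC\setminus\{o\}}\ord(z_i-z_o)\geq p$.
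\end{enumerate}
Consequently, every cluster of layer $l$ contains at most $e_l+1$ student neurons.
\end{lemma}

\begin{proof}
For $l=L$, (i) holds with $h_o=-R$.
Suppose that (i) holds in a layer $l\geq2$, and let $o\in I_l^\circ$.
Apply Lemma~\ref{lmm:moments}(i) to $h_o$ with $P(z)=z$, and divide by the coefficient at $o$.
This gives a series $z_o-\sum_{i\in I_l}\alpha_iz_i$ of order at least $p$.
As a combination over layer $l-1$, its coefficient at a teacher neuron $o''$ is $w_{oo''}$.
By \Hyp{asp:teacher}, each $o''$ has $w_{oo''}\neq0$ for some $o$, which proves (i) in layer $l-1$.

Lemma~\ref{lmm:moments}(ii), applied to $h_o$ with $A=\cC$ and $i=o$, gives the inequality in (ii).
The sum is not empty since $p>0$.
Finally, any cluster is disjoint from at least $|I_l^\circ|-1$ clusters of teacher neurons, each of which contains a student neuron.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(i)]
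Consider an arc as above with $p<\infty$, and let $\lambda\coloneqq p/k$.
We construct minimizers $\bar\theta(t)$ such that $\|\theta(t)-\bar\theta(t)\|=\mathrm{O}(t^\lambda)$.

\step{1}{Grouping the neurons}
For $i,i'\in J_l$, $1\leq l\leq L+1$, write $i\sim i'$ if $\ord(z_i-z_{i'})\geq k_l\lambda$.
This is an equivalence relation.
In a hidden layer, each class lies in a cluster, so it contains at most one teacher neuron.
The two output neurons are equivalent, since $k\geq k_{L+1}$.

Every class contains a student neuron.
Indeed, for $l\leq L$, the sum in Lemma~\ref{lmm:teacher}(ii) has at most $e_l+1$ terms, and $p\geq(e_l+1)k_l\lambda$ whether or not $e_l$ vanishes.

\step{2}{Equivalent neurons have almost the same total weights}
Let $j\sim j'$ in $J_{l+1}$, and let $B$ be a class of $J_l$. With $w_j(B)\coloneqq\sum_{i\in B}w_{ji}$, we claim that
\begin{equation}\label{eq:weights}
\ord(b_j-b_{j'})\geq\lambda
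\qquad\text{and}\qquad
\ord\big(w_j(B)-w_{j'}(B)\big)\geq\lambda.
\end{equation}
The combination $h=z_j-z_{j'}$ has order at least $k_{l+1}\lambda$, and its coefficients satisfy $a(B)=w_j(B)-w_{j'}(B)$.
The first bound follows from Lemma~\ref{lmm:moments}(i).
Let $\cC$ be the cluster containing $B$.
If $\cC$ contains no teacher neuron, then $|\cC|\leq e_l+1$, and Lemma~\ref{lmm:moments}(iii) with $q=k_l\lambda$ gives
\begin{equation}\label{eq:recursion}
\ord a(B)\geq k_{l+1}\lambda-e_lk_l\lambda=\lambda.
\end{equation}

Suppose now that $\cC$ contains a teacher neuron $o$.
Let $h'$, with coefficients $a'_i$, be the constant multiple of $h_o$ such that $a'_o=a_o$.
Then $h-h'$ has order at least $k_{l+1}\lambda$ and involves at most $e_l+1$ neurons of $\cC$.
As in \eqref{eq:recursion}, $\ord(a(B)-a'(B))\geq\lambda$.
It remains to bound $a'(B)$.
If $e_l\geq1$, Lemma~\ref{lmm:moments}(iii) and \eqref{eq:k} give $\ord a'(B)\geq p-(e_l+1)k_l\lambda\geq\lambda$.
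If $e_l=0$, then $\cC$ contains only one student neuron, so $B=\cC$ by Step~1, and $\ord a'(B)\geq p$ by Lemma~\ref{lmm:moments}(i).
This proves \eqref{eq:weights}.

\step{3}{Merging each class}
Choose a leader in each class, namely its teacher neuron if it has one, and any of its neurons otherwise.
Modify the row of each student neuron $j$, with leader $j'$, as follows.
In the first layer, replace it by the row of $j'$.
In layer $l+1$, replace $b_j$ by $b_{j'}$ and, for each class $B$ of $J_l$, add $w_{j'}(B)-w_j(B)$ to one weight $w_{ji}$ with $i\in B\cap I_l$.
Call the result $\bar\theta(t)$.
All the changes have order at least $\lambda$, by \eqref{eq:weights} and because the preactivations of the first layer are affine in $x$.

The teacher is unchanged. Equivalent neurons now have the same row in the first layer. In the other layers, they have the same bias and the same total weight on each class.
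By induction on the layer, equivalent neurons have the same preactivation.
This applies to the two outputs, so $\bar\theta(t)\in\cZ$. By \eqref{eq:order:G},
\begin{equation}\label{eq:arc:bound}
\dist(\theta(t),\cZ)^{2k}=\mathrm{O}\big(G(\theta(t))\big).
\end{equation}

\step{4}{Conclusion}
If the assertion failed at $\theta_\star$, the point $(\theta_\star,0)$ would lie in the closure of
\begin{equation*}
\big\{(\theta,u)\colon\|\theta-\theta_\star\|<1,\;0<u<1,\;G(\theta)<u\dist(\theta,\cZ)^{2k}\big\}.
\end{equation*}
Proposition~\ref{prp:subanalytic}(i) would provide an arc starting at $\theta_\star$, lying outside $\cZ$ for small $t>0$, along which $G=\mathrm{o}(\dist(\cdot,\cZ)^{2k})$.
This contradicts \eqref{eq:arc:bound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(ii)]
If all the $e_l$ vanish, the claim follows from the local bound $G\leq C\dist(\cdot,\cZ)^2$.
Otherwise, choose $\ell$ such that $e_\ell\geq1$ and $k=1+(e_\ell+1)k_\ell$.
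We use the notation of Example~\ref{exp:copy}.

\step{1}{An arc with a small loss}
For $l\leq\ell$ and $0\leq i\leq e_l$, set $u_i^l\coloneqq i$, except that $u_0^\ell\coloneqq t$. Let
\begin{equation*}
D_i^l\coloneqq t(-1)^i\binom{e_l}i,\quad l<\ell,
\qquad
\Lambda_i\coloneqq\prod_{i'\neq i}\frac{u^\ell_{i'}}{u^\ell_{i'}-u^\ell_i}.
\end{equation*}
The $\Lambda_i$ are the Lagrange interpolation weights at $0$ for the nodes $u^\ell_i$, and $|\Lambda_i|\geq ct$ for small $t>0$.
Define $\theta(t)$ from $\theta^\flat$ by three changes:
\begin{itemize}
\item add $u_j^1t$ to the bias of copy $j$ of $o_1$;
\item for $l<\ell$, add $u_j^{l+1}D_i^l$ to the weight from copy $i$ of $o_l$ to copy $j$ of $o_{l+1}$;
\item for each neuron of layer $\ell+1$, replace its weight $w$ on copy $0$ of $o_\ell$ by the weights $w\Lambda_i$ on the copies $i=0,\dots,e_\ell$.
\end{itemize}
Then $\theta(0)=\theta^\flat$.
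For $l\leq\ell$, the single copies of layer $l$ keep their preactivations, and copy $i$ of $o_l$ has the preactivation $\zeta_l+u_i^l\delta_l$, where
\begin{equation*}
\delta_1=t,\qquad
\delta_{l+1}=\sum_iD_i^l\sigma(\zeta_l+i\delta_l)=\mathrm{O}(t|\delta_l|^{e_l}),\quad l<\ell.
\end{equation*}
Hence $\delta_l=\mathrm{O}(t^{k_l})$, uniformly in $x$.
By the remainder formula for Lagrange interpolation, and since $u^\ell_0=t$,
\begin{equation*}
\sum_i\Lambda_i\sigma(\zeta_\ell+u_i^\ell\delta_\ell)-\sigma(\zeta_\ell)=\mathrm{O}(t|\delta_\ell|^{e_\ell+1})=\mathrm{O}(t^k).
\end{equation*}
All the later preactivations thus differ from those of the teacher by $\mathrm{O}(t^k)$, and $G(\theta(t))=\mathrm{O}(t^{2k})$.

\step{2}{The arc stays away from $\cZ$}
Suppose that some $\bar\theta\in\cZ$ satisfies $\|\bar\theta-\theta(t)\|\leq\eta t$, with $\eta$ and $t$ small.
Being close to $\theta^\flat$, $\bar\theta$ is live.
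For the same reason, no two preactivations of a hidden layer $J_l$ are opposite at $\bar\theta$, and two of them can be equal only if they are equal at $\theta^\flat$.

For $l\leq\ell$, the copies of $o_l$ have distinct preactivations at $\bar\theta$.
Indeed, their rows differ by at least $t/2$ at $\theta(t)$, so they are distinct at $\bar\theta$.
This suffices for $l=1$, and Lemma~\ref{lmm:independence} gives the claim for the next layers by induction.

Let $o'\in I^\circ_{\ell+1}$ satisfy $w_{o'o_\ell}\neq0$.
Some copy $j$ of $o'$ has $z_j=z_{o'}$ at $\bar\theta$.
This follows from $\bar\theta\in\cZ$ if $\ell=L$, and from Lemma~\ref{lmm:teacher}(ii) for the constant arc otherwise.
Since $e_\ell\geq1$, some copy $i$ of $o_\ell$ has $z_i\neq\zeta_\ell$, and no other neuron of $J_\ell$ shares its preactivation.
Lemma~\ref{lmm:independence}, applied to $z_j-z_{o'}=0$, forces $w_{ji}=0$ at $\bar\theta$.
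But $|w_{ji}|=|w_{o'o_\ell}\Lambda_i|\geq ct$ at $\theta(t)$, which is a contradiction for small $\eta$.
Thus $\dist(\theta(t),\cZ)\geq\eta t$, and Step~1 concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:beta}]
A gradient inequality with exponent $\beta$ implies a growth inequality with exponent $\frac1{1-\beta}$~\cite[Fact~2.5]{JO26}.
By Theorem~\ref{thm:exponent}(ii), $\frac1{1-\beta}\geq2k$.
\end{proof}

\section{Convergence Rate Proofs}
\label{sec:rates}

Let $\E_n$ denote the conditional expectation given $\theta_0$ and the first $n$ samples.
By \Hyp{asp:data}, $\E[g_n(\theta)]=\nabla G(\theta)$, and the $g_n$ are uniformly bounded on bounded sets.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an integer $\rho\geq1$.
By the gradient inequality and compactness, there are $\eta>0$ and $\beta\in(\frac12,1)$ such that $\|\nabla G\|\geq G^\beta$ on $\mathcal{K}_\rho\coloneqq\{\|\theta\|\leq\rho,\;G\leq\eta\}$.
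As in~\cite[\S1.2]{Lou24}, the constant has been absorbed by increasing $\beta$.
If $\theta_{n-1}\in\mathcal{K}_\rho$, Taylor's formula gives
\begin{equation*}
\E_{n-1}[G(\theta_n)]\leq G(\theta_{n-1})-\gamma_nG(\theta_{n-1})^{2\beta}+C\gamma_n^2.
\end{equation*}
Multiply by $\Sigma_n=\Sigma_{n-1}+\gamma_n$, and use that $u-\Sigma_nu^{2\beta}\leq\Sigma_n^{-1/(2\beta-1)}$ for $u\geq0$. This yields
\begin{equation*}
\E_{n-1}[\Sigma_nG(\theta_n)]\leq\Sigma_{n-1}G(\theta_{n-1})+\gamma_n\Sigma_n^{-\frac1{2\beta-1}}+C\gamma_n^2\Sigma_n.
\end{equation*}
The last two terms are summable, since $\frac1{2\beta-1}>1$ and by \Hyp{asp:gamma}.
Fix $N\geq1$, and let $T$ be the first $n\geq N$ such that $\theta_n\notin\mathcal{K}_\rho$.
As $G\geq0$, the supermartingale convergence theorem shows that $\Sigma_nG(\theta_n)\mathbf{1}_{T>n}$ is almost surely bounded.
On $\mathbb{A}$, one has $T=\infty$ for some $\rho$ and $N$, which proves the first bound.
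The second one follows by covering the compact set of accumulation points with finitely many neighborhoods from Theorem~\ref{thm:exponent}(i).
\end{proof}

The proof of Theorem~\ref{thm:lower} has three parts.
We construct a manifold $\cV$ on which $G$ vanishes to the order $2\kappa$.
We then show that $\cV$ is the floor of a valley, in that $G$ is much larger in all the nearby directions.
Finally, we show that SGD can be trapped in this valley.

Assume that all $e_l\geq2$, and keep the notation of Example~\ref{exp:copy}.
For $l<L$, let $n_l\coloneqq e_l$ and let $A_l=\{0,\dots,n_l\}$ be the set of copies of $o_l$.
In layer $L$, let $n_L\coloneqq e_L+1$, renumber the copies of $o_L$ as $1,\dots,n_L$, give the number $0$ to the teacher neuron $o_L$ itself, and let $A_L=\{0,\dots,n_L\}$.
Set $\kappa_l\coloneqq n_1\cdots n_{l-1}$, so that
\begin{equation}\label{eq:kappa}
\kappa_1=1,\qquad\kappa_l\geq2\quad(l\geq2),\qquad\kappa=\kappa_{L+1}\geq3\kappa_L.
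\end{equation}

Let $a^\circ\neq0$ be the outgoing weight of $o_L$.
Consider the families $D=(D^1,\dots,D^L)$ where $D^l\in\R^{A_l}$ has zero sum and $D^L_0=-a^\circ$.
We keep $D$ in a small neighborhood of the family $D_i^l=-a^\circ(-1)^i\binom{n_l}i$, so that all its entries are nonzero.
For this reference family, $u_i=i$ solves the system
\begin{equation}\label{eq:prony}
u_0=0,\qquad u_1=1,\qquad\sum_{i\in A_l}D_i^l(u_i)^j=0,\quad1\leq j<n_l.
\end{equation}
The Jacobian of the system in $(u_2,\dots,u_{n_l})$ is $(jD_i^l(u_i)^{j-1})_{j,i}$, which is invertible whenever the $u_i$ are distinct.
By the implicit function theorem, \eqref{eq:prony} has a solution $u^l=u^l(D^l)$ with distinct entries, which is analytic in $D^l$ and is the only solution within a fixed distance of itself.

For small $\tau\in\R^{1+d}$, define $\Phi(\tau,D)\in\R^m$ from $\theta^\flat$ by three changes:
\begin{itemize}
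\item add $u_j^1\tau$ to the row of each student neuron $j\in A_1$;
\item for $l<L$, add $u_j^{l+1}D_i^l$ to the weight from $i\in A_l$ to each student neuron $j\in A_{l+1}$;
\item set the weight from $i\in A_L\setminus\{0\}$ to the output equal to $D_i^L$.
\end{itemize}
The hidden single copies keep their preactivations, and $z_i=\zeta_l+u_i^l\delta_l$ for $i\in A_l$, where
\begin{equation*}
\delta_1=\tau^\top(1,x),\qquad\delta_{l+1}=\sum_{i\in A_l}D_i^l\sigma(\zeta_l+u_i^l\delta_l).
\end{equation*}
Moreover, $\cN_{\Phi(\tau,D)}-\cN^\circ=\delta_{L+1}$.
By \eqref{eq:prony} and Taylor's formula, $|\delta_{l+1}|\leq C|\delta_l|^{n_l}$, so $G(\Phi(\tau,D))\leq M\|\tau\|^{2\kappa}$ for some $M>0$.

Since $u_1^l=1$, the pair $(\tau,D)$ can be read off affinely from the rows of the output and of the neurons numbered $1$.
Thus $\Phi$ is an analytic embedding.
Let $\cV$ be its image, and let $\cS\subset\cV$ be the submanifold $\{\tau=0\}$, which consists of live minimizers.
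Write $r\coloneqq\dist(\cdot,\cS)$ and $\varrho\coloneqq\dist(\cdot,\cV)$.
As $\|\tau\|\leq r(\Phi(\tau,D))$,
\begin{equation}\label{eq:floor}
G\leq Mr^{2\kappa}\quad\text{on }\cV.
\end{equation}

\begin{lemma}\label{lmm:rigid}
There is $\omega\in(0,\frac12)$ with the following property.
Let $\theta(t)=\vartheta+t^\lambda v+\mathrm{O}(t^{\lambda+1})$, $\lambda\geq1$, be an arc, where $\vartheta\in\cS$ and $v$ is a unit vector normal to $\cS$ at $\vartheta$ such that $\dist(v,T_\vartheta\cV)\leq\omega$.
If $\ord R\geq\kappa\lambda$, then $\ord R=\kappa\lambda$ and $\varrho(\theta(t))=\mathrm{O}(t^{2\lambda})$.
\end{lemma}

\begin{proof}
Throughout the proof, all orders are divided by $\lambda$.
Write $\vartheta=\Phi(0,D)$ and $u^l=u^l(D^l)$.
The clusters of layer $l$ are $A_l\cup\{o_l\}$ and the pairs formed by a single copy and its teacher neuron.

The vector $v$ is within $\omega$ of some $\mathrm{d}\Phi_{(0,D)}(\tau,D')$.
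Since $v$ is normal to $\cS$, $1\leq C\|\tau\|+\omega$.
Let $v_i$ be the component of $v$ on the row of $i\in A_1$, with $v_0\coloneqq0$ if $L=1$. Then
\begin{equation}\label{eq:first:layer}
\|\tau\|\geq c,\qquad\|v_i-u_i^1\tau\|\leq\omega,\quad i\in A_1,
\end{equation}
where $c$ is independent of $\vartheta$ and $\omega$.

\step{1}{Differences within $A_l$ have order $\kappa_l$}
For small $\omega$, the $v_i$ are distinct by \eqref{eq:first:layer}, which settles the case $l=1$.
Let $l<L$, and let $j\neq j'$ be student neurons of $A_{l+1}$.
The combination $z_j-z_{j'}$ involves no teacher neuron, and its coefficients on $A_l$ at $t=0$ are $(u_j^{l+1}-u_{j'}^{l+1})D_i^l\neq0$.
By Lemma~\ref{lmm:moments}(ii),
\begin{equation}\label{eq:forward}
\ord(z_j-z_{j'})\leq\sum_{i'\in A_l\setminus\{i\}}\ord(z_i-z_{i'}),\quad i\in A_l.
\end{equation}
By induction, the differences between student neurons of $A_l$ have order at most $\kappa_l$, for all $l\leq L$.
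Lemma~\ref{lmm:moments}(ii), applied to $R$, then gives
\begin{equation}\label{eq:last}
\kappa\leq\ord R\leq\ord(z_i-z_0)+e_L\kappa_L,\quad i\in A_L\setminus\{0\}.
\end{equation}
Hence $\ord(z_i-z_0)\geq\kappa_L$ on $A_L$.

Let $f_i$ be the coefficient of order $\kappa_L$ in $z_i-z_0$.
Then $f_0=0$, and $f_1,\dots,f_{n_L}$ are distinct.
By Lemma~\ref{lmm:moments}(i), $\sum_iD_i^L(f_i)^j=0$ for $0\leq j<n_L$.
If $f_0$ were equal to another $f_i$, this would be a nontrivial solution of a Vandermonde system with $n_L$ distinct nodes.
So all the differences within $A_L$ have order $\kappa_L$, and \eqref{eq:last} gives $\ord R=\kappa$.
Using \eqref{eq:forward} downward, all the differences within each $A_l$ have order exactly $\kappa_l$.

\step{2}{Elimination of the teacher}
By Lemma~\ref{lmm:teacher}(ii), a single copy differs from its teacher neuron by a term of order at least $\kappa$.
Let $l<L$. The same lemma gives $\sum_{i\in A_l}\ord(z_i-\zeta_l)\geq\kappa$.
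By Step~1, at most one of these terms exceeds $\kappa_l$.
In view of \eqref{eq:kappa}, some $i_l\in A_l$ therefore satisfies
\begin{equation}\label{eq:proxy}
\ord(z_{i_l}-\zeta_l)\geq\kappa-\kappa_{l+1}\geq2\kappa_{l+1}.
\end{equation}
Given a combination $h$ over layer $l$, let $\widetilde h$ be obtained by substituting $i_l$ for $o_l$, and their single copies for the other teacher neurons.
Then $\ord(h-\widetilde h)\geq2\kappa_{l+1}$. By Lemma~\ref{lmm:moments}(i,ii) and Step~1,
\begin{equation}\label{eq:reduced}
\text{all the coefficients of $\widetilde h$ have order at least }(\ord h\wedge2\kappa_{l+1})-\kappa_{l+1}.
\end{equation}

Apply this to the combination $h_{o_l}$ of Lemma~\ref{lmm:teacher}(i): the coefficients of $\widetilde h_{o_l}$ vanish at $t=0$.
Let $\mathbf{1}_i$ denote the basis vectors of $\R^{A_l}$.
At $t=0$, the weights on $A_l$ of every student neuron lie in the span of $\mathbf{1}_0$ and $D^l$.
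Hence $\mathbf{1}_{i_l}$ lies in this span.
Since $D^l$ has at least three nonzero entries, $i_l=0$.
In particular, for a teacher neuron $o$ of layer $l+1$, the coefficients of $\widetilde z_o$ form the row of its copies in $\theta^\flat$.

\step{3}{Candidate coordinates on $\cV$}
For $l\leq L$, let $\hat\delta_l\coloneqq z_1-\zeta_l$, where $1\in A_l$. By Steps~1 and~2, its order is $\kappa_l$.
Define $\hat\tau(t)$ by $\hat\delta_1=\hat\tau^\top(1,x)$.

For $l<L$, let $H_l$ be the combination obtained from $\hat\delta_{l+1}$ by the substitution of Step~2.
Its coefficients form the row of $1\in A_{l+1}$ in $\theta(t)-\theta^\flat$.
Let also $H_L\coloneqq R$.
In all cases, $\ord H_l=\kappa_{l+1}\geq2$.
By Lemma~\ref{lmm:moments}(i), the bias of $H_l$ and the sum of its coefficients on each cluster have order at least $\kappa_{l+1}$.
Define $\hat D^l(t)$ as the vector of the coefficients of $H_l$ on $A_l$, with their sum subtracted from entry $1$.
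Then $\hat D^l$ has zero sum, $\hat D^L_0=-a^\circ$, $\hat D(0)=D$, and
\begin{equation}\label{eq:hat:moments}
\ord\sum_{i\in A_l}\hat D_i^l(z_i-z_0)^j\geq\kappa_{l+1},\quad j\geq0.
\end{equation}
Furthermore, the rows of the output and of the neurons numbered $1$ in $\theta(t)-\Phi(\hat\tau,\hat D)$ have order at least $2$.

\step{4}{Alignment of the other rows}
For $i\in A_l$, let $y_i\coloneqq(z_i-z_0)/(z_1-z_0)$.
By Step~1, $y_i\in\K_{l-1}[[t]]$, and the constant terms $y_i(0)\in\K_{l-1}$ are distinct.
By \eqref{eq:hat:moments},
\begin{equation}\label{eq:y}
\ord\sum_{i\in A_l}\hat D_i^l(y_i)^j\geq\kappa_{l+1}-j\kappa_l\geq\kappa_l,\quad1\leq j<n_l.
\end{equation}
Thus $y(0)$ solves \eqref{eq:prony}.
Differentiating this system in $x$ and inverting its Jacobian shows that the $y_i(0)$ are real constants.

We claim that $y(0)=u^l$.
For $l=1$, one has $v_i-v_0=y_i(0)(v_1-v_0)$, so $\|y(0)-u^1\|\leq C\omega$ by \eqref{eq:first:layer}.
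For small $\omega$, the claim follows from local uniqueness.
For $l\geq2$, the combination $h=(z_i-z_0)-y_i(0)(z_1-z_0)$ over layer $l-1$ has order greater than $\kappa_l$.
By \eqref{eq:reduced}, the coefficients of $\widetilde h$ vanish at $t=0$.
On $A_{l-1}$, they equal $(u_i^l-y_i(0))D^{l-1}$, which proves the claim.

Let $\hat u^l\coloneqq u^l(\hat D^l)$.
Subtracting the equations \eqref{eq:prony} for $\hat u^l$, the sums in \eqref{eq:y} take the form $\sum_{i\geq2}Q_{ji}(y_i-\hat u_i^l)$.
Here $Q$ is a matrix over $\K_{l-1}[[t]]$ whose constant term is the invertible Jacobian of \eqref{eq:prony}.
Hence $\ord(y_i-\hat u_i^l)\geq\kappa_l$.
Together with \eqref{eq:proxy} if $l<L$, and with $z_0=\zeta_L$ if $l=L$, this gives
\begin{equation*}
\ord\big(z_i-\zeta_l-\hat u_i^l\hat\delta_l\big)\geq2\kappa_l,\quad i\in A_l.
\end{equation*}
The same bound holds for a single copy $i$, with its own teacher preactivation and with $\hat u^l_i\coloneqq0$.
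Therefore, in $\theta(t)-\theta^\flat$, the row of any $i\in I_l$ equals $\hat u_i^l$ times the row of $1\in A_l$, up to terms of order at least $2$.
This is immediate for $l=1$, and follows from \eqref{eq:reduced} and \eqref{eq:kappa} for $l\geq2$.
With Step~3, we conclude that $\theta(t)-\Phi(\hat\tau,\hat D)$ has order at least $2$.
\end{proof}

We now turn this statement about arcs into uniform inequalities on the open set
\begin{equation*}
\cW\coloneqq\{\theta\colon\varrho(\theta)<\omega r(\theta),\;G(\theta)<16Mr(\theta)^{2\kappa}\}.
\end{equation*}

\begin{lemma}\label{lmm:valley}
There are $\epsilon\in(0,1)$ and an open ball $\cB$ centered on $\cS$ such that, on $\cB\cap\cW$,
\begin{equation}\label{eq:valley}
G\geq\epsilon r^{2\kappa},\qquad
\varrho\leq\frac\omega2r,\qquad
r\|\nabla G\|\geq(2\kappa-r^\epsilon)G.
\end{equation}
\end{lemma}

\begin{proof}
We work in a tubular neighborhood of a relatively compact open piece of $\cS$.
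For $\vartheta$ in this piece, let $\cW_\vartheta$ be the part of $\cW$ in the normal fiber at $\vartheta$. On this fiber, $r=\|\cdot-\vartheta\|$.

An arc starting at $\vartheta$ and lying in $\cW_\vartheta$ for small $t>0$ satisfies the assumptions of Lemma~\ref{lmm:rigid}, after rescaling $t$.
Along such an arc, $r\sim t^\lambda$, $\varrho=\mathrm{o}(r)$ and, by \eqref{eq:order:G}, $G\sim ct^{2\kappa\lambda}$. Moreover,
\begin{equation*}
\|\nabla G(\theta(t))\|\geq\frac{(G\circ\theta)'(t)}{\|\theta'(t)\|}\sim2\kappa\frac Gr.
\end{equation*}
Apply Proposition~\ref{prp:subanalytic}(i) to the graphs of the three bounded functions below.
It shows that, as $\theta\to\vartheta$ in $\cW_\vartheta$, the ratio $G/r^{2\kappa}$ stays away from zero, $\varrho/r\to0$, and $(2\kappa-r\|\nabla G\|/G)^+\to0$.
By Proposition~\ref{prp:subanalytic}(ii), applied to its supremum over the level sets of $r$, the last function is bounded by a positive power of $r$ near $\vartheta$.

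For large integers $j$, let $E_j$ be the set of the $\vartheta$ such that \eqref{eq:valley} holds with $\epsilon=\frac1j$ on $\cW_\vartheta\cap\{r<\frac1j\}$.
We have shown that the $E_j$ cover our piece of $\cS$.
Each $E_j$ is relatively closed, because $\cW$ is open, the normal fibers vary continuously, and the inequalities \eqref{eq:valley} pass to the limit.
By Baire's theorem, some $E_j$ has an interior point.
A small ball $\cB$ around this point has the required property.
\end{proof}

The constant $2\kappa$ in \eqref{eq:valley} makes $G/r^{2\kappa}$ almost nonincreasing along the gradient flow.
This idea comes from the control function used in~\cite{KMP00} to prove Thom's gradient conjecture.
There, $r$ is the distance to the limit of a given trajectory. Here it is the distance to $\cS$, which lets us trap an open set of trajectories.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
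Let $\vartheta$ be the center of $\cB$.
Shrink $\cB$ so that $r^\epsilon\leq\epsilon$ on $\cB$ and $r^2$ is analytic on the concentric ball of twice the radius.
Let $\mathcal{O}\coloneqq\cB\cap\cW$. On $\mathcal{O}$, $G$ is comparable to $r^{2\kappa}$.

\step{1}{Lyapunov functions}
Define
\begin{equation*}
\phi_1\coloneqq\ln G-2\kappa\ln r+\frac{r^\epsilon}\epsilon,
\qquad
\phi_2\coloneqq\ln G-(4\kappa-2)\ln r,
\qquad
\phi_3\coloneqq\ln G.
\end{equation*}
The function $\sqrt G$ is locally Lipschitz, being the $L^2$ norm of $\cN_\theta-\cN^\circ$. Hence $\|\nabla G\|^2\leq CG$ on bounded sets.
Using $\|\nabla r\|=1$ and \eqref{eq:valley}, we obtain on $\mathcal{O}$
\begin{align}
\nabla\phi_1^\top\nabla G&\geq\|\nabla G\|\Big(\frac{\|\nabla G\|}G-\frac{2\kappa-r^\epsilon}r\Big)\geq0,\label{eq:drift:1}\\
-\nabla\phi_2^\top\nabla G&\leq(4\kappa-2)\frac{\|\nabla G\|}r-\frac{\|\nabla G\|^2}G\leq(2\kappa-1)^2\frac G{r^2}\leq C\ee^{-\phi_2}\leq C,\label{eq:drift:2}\\
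C\geq\nabla\phi_3^\top\nabla G&=\frac{\|\nabla G\|^2}G\geq\frac{\|\nabla G\|}r\geq\frac G{r^2}.\label{eq:drift:3}
\end{align}
For $\theta\in\mathcal{O}$ and small $c$, both $G$ and $r$ stay within a factor of two of their values at $\theta$ on the ball of radius $cr(\theta)^\kappa$ around $\theta$.
Since $\|\nabla^2r\|\leq C/r$, on this ball,
\begin{equation}\label{eq:derivatives}
\|\nabla\phi_i\|\leq Cr(\theta)^{-\kappa},\qquad\|\nabla^2\phi_i\|\leq Cr(\theta)^{-2\kappa},\quad i=1,2,3.
\end{equation}

\step{2}{Entering the valley}
Let $\eta>0$ be small, and choose $\bar\theta\in\cV\setminus\cS$ with $\|\bar\theta-\vartheta\|<\eta$.
By \eqref{eq:floor}, $\bar\theta$ has an open neighborhood $\mathcal{U}\subset\mathcal{O}$ on which $\|\cdot-\vartheta\|<\eta$, $G<2Mr^{2\kappa}$ and $r\geq\underline{r}$, for some $\underline{r}>0$.

For every $N\geq1$, $\mathbb{P}(\theta_N\in\mathcal{U})>0$.
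Indeed, by \Hyp{asp:support}, $(x_0,\cN_{\bar\theta}(x_0))$ belongs to the support of $(X,Y)$ if $\eta$ is small.
If $\theta_0=\bar\theta$ and the first $N$ samples equal this point, then $\theta_N=\bar\theta$.
The claim follows because $\theta_N$ is a continuous function of $\theta_0$ and of these samples.

We now condition on $\{\theta_N\in\mathcal{U}\}$, where $N$ is large depending on $\eta$ and $\mathcal{U}$.
The constants $c$ and $C$ below depend on none of $\eta$, $\mathcal{U}$ and $N$.

\step{3}{Control of the noise}
Write $r_n\coloneqq r(\theta_n)$ and $\Delta_n\coloneqq g_n(\theta_{n-1})-\nabla G(\theta_{n-1})$, and define the stopping time
\begin{equation*}
T\coloneqq\inf\{n\geq N\colon\theta_n\notin\mathcal{O}\text{ or }r_n^{-\kappa}>\Sigma_n\}.
\end{equation*}
For large $N$, $T>N$. For $N<n\leq T$,
\begin{equation}\label{eq:small:step}
\|\theta_n-\theta_{n-1}\|\leq C\gamma_n\leq C\gamma_n\Sigma_nr_{n-1}^\kappa,
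\end{equation}
and $\gamma_n\Sigma_n\to0$ by \Hyp{asp:gamma}.
For large $N$, each step thus stays in the ball where \eqref{eq:derivatives} holds.
In particular, $G(\theta_n)$ is comparable to $r_n^{2\kappa}$ up to and including time $T$.
By Taylor's formula,
\begin{equation*}
\phi_i(\theta_n)=\phi_i(\theta_{n-1})-\gamma_n(\nabla\phi_i^\top\nabla G)(\theta_{n-1})+\xi_n^i,\quad N<n\leq T.
\end{equation*}
Here $\xi_n^i$ is the sum of the martingale increment $-\gamma_n\nabla\phi_i(\theta_{n-1})^\top\Delta_n$, bounded by $C\gamma_n\Sigma_n$, and of a remainder bounded by $C\gamma_n^2\Sigma_n^2$.
By \Hyp{asp:gamma} and Doob's maximal inequality, for large $N$, the event
\begin{equation*}
\mathbb{B}\coloneqq\Big\{\max_{i}\Big|\sum_{j=N+1}^{n\wedge T}\xi_j^i\Big|\leq1\text{ and }\Big\|\sum_{j=N+1}^{n\wedge T}\gamma_j\Delta_j\Big\|\leq\eta\text{ for all }n>N\Big\}
\end{equation*}
has conditional probability at least $\frac12$.

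\step{4}{The trajectory is trapped}
We work on $\mathbb{B}$, with $N<n\leq T$.
Let $\psi_n^i\coloneqq\phi_i(\theta_n)-\sum_{j=N+1}^n\xi_j^i$ and $\psi_N^i\coloneqq\phi_i(\theta_N)$, so that $|\psi_n^i-\phi_i(\theta_n)|\leq1$.

By \eqref{eq:drift:1}, $\psi_n^1$ is nonincreasing. As $0\leq r^\epsilon/\epsilon\leq1$ on $\mathcal{U}$,
\begin{equation}\label{eq:trap:1}
G(\theta_n)\leq2\ee^2Mr_n^{2\kappa}<16Mr_n^{2\kappa}.
\end{equation}
By \eqref{eq:drift:2}, $\psi_n^2-\psi_{n-1}^2\leq C\gamma_n\exp(-\psi_{n-1}^2)\leq1$ for large $N$.
Hence $\exp(\psi_n^2)\leq\exp(\psi_{n-1}^2)+C\gamma_n$, and
\begin{equation}\label{eq:trap:2}
r_n^{-(2\kappa-2)}\leq C\big(\underline{r}^{-(2\kappa-2)}+\Sigma_n\big).
\end{equation}
Since $\kappa<2\kappa-2$, this gives $r_n^{-\kappa}\leq\Sigma_n$ for large $N$.

By \eqref{eq:drift:3}, the decrement $\psi_{n-1}^3-\psi_n^3$ lies between $\gamma_n\|\nabla G(\theta_{n-1})\|/r_{n-1}$ and $1$.
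As $\exp(\psi_n^3/(2\kappa))$ is comparable to $r_n$,
\begin{equation*}
\exp\Big(\frac{\psi_{n-1}^3}{2\kappa}\Big)-\exp\Big(\frac{\psi_n^3}{2\kappa}\Big)\geq c\gamma_n\|\nabla G(\theta_{n-1})\|.
\end{equation*}
Summing these inequalities,
\begin{equation}\label{eq:trap:3}
\sum_{n<j\leq T}\gamma_j\|\nabla G(\theta_{j-1})\|\leq Cr_n,\quad N\leq n<T.
\end{equation}
Taking $n=N$ and using the definition of $\mathbb{B}$, we get $\|\theta_j-\vartheta\|\leq C\eta$ for $N\leq j\leq T$.
We fix $\eta$ so small that this keeps the iterates within half the radius of $\cB$ from $\vartheta$.

Finally, $\varrho(\theta_{n-1})\leq\frac\omega2r_{n-1}$ by \eqref{eq:valley}, so $\varrho(\theta_n)<\omega r_n$ for large $N$ by \eqref{eq:small:step}.
Together with \eqref{eq:trap:1}, this shows that neither condition in the definition of $T$ can occur at a finite time. Thus $T=\infty$ on $\mathbb{B}$.

\step{5}{Rates}
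Let $\chi\coloneqq1-\frac1\kappa$. On $\mathbb{B}$, by convexity, \eqref{eq:drift:3} and \eqref{eq:valley},
\begin{equation*}
\exp(-\chi\psi_n^3)-\exp(-\chi\psi_{n-1}^3)\geq c\gamma_n\frac{G(\theta_{n-1})^{1/\kappa}}{r_{n-1}^2}\geq c\gamma_n.
\end{equation*}
Hence $r_n^{-(2\kappa-2)}\geq c(\Sigma_n-\Sigma_N)$.
With \eqref{eq:trap:2}, this gives $r_n=\Theta(\Sigma_n^{-1/(2\kappa-2)})$ and $G(\theta_n)=\Theta(\Sigma_n^{-\kappa/(\kappa-1)})$.

By \Hyp{asp:gamma}, the martingale $\sum_{N<j\leq n\wedge T}\gamma_j\Sigma_j\Delta_j$ converges almost surely.
Summation by parts gives $\sum_{j>n}\gamma_j\Delta_j=\mathrm{o}(\Sigma_n^{-1})=\mathrm{o}(r_n)$, almost surely on $\mathbb{B}$.
In view of \eqref{eq:trap:3}, $\theta_n$ converges to some $\theta_\star\in\cS$, and $\|\theta_n-\theta_\star\|=\mathrm{O}(r_n)$.

It remains to bound the distance to $\cZ$ from below.
A point within $\frac\omega4r_n$ of $\theta_n$ lies in $\cB$ and satisfies $\varrho\leq\frac34\omega r_n<\omega r$.
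If $G$ vanished there, this point would belong to $\mathcal{O}$ and contradict \eqref{eq:valley}. Therefore
\begin{equation*}
\frac\omega4r_n\leq\dist(\theta_n,\cZ)\leq\|\theta_n-\theta_\star\|=\mathrm{O}(r_n).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:cost}]
Substitute $\Sigma_n=\Theta(n^{1-s})$ in Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\section*{Conclusion}

For a well-specified tanh network, the worst growth exponent at a live minimizer is given exactly by \eqref{eq:k}.
One excess neuron per layer makes it linear in the depth, and two make it exponential.
In the latter regime, it determines up to a factor of two the exponent of the slowest rate at which SGD approaches these minimizers.

Three questions remain open.
We do not know whether the worst gradient exponent at live minimizers equals $1-\frac1{2k}$.
By Remark~\ref{rmk:live}, constant neurons can increase the growth exponent, and its value in their presence is unknown.
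Finally, we have not estimated the probability of the event in Theorem~\ref{thm:lower}, which may be small.

\appendix

\section{Ancillary Results}
\label{apx}

Bounded sets defined from analytic functions on compact boxes by means of inequalities, Boolean operations and quantifiers are subanalytic.
This covers the sets and the graphs to which we apply the following classical facts.

\begin{proposition}[\cite{BM88,DM96}]\label{prp:subanalytic}
\leavevmode
\begin{enumerate}[\bf(i)]
\item
If a point $a$ lies in the closure of a subanalytic set $E$, there is an analytic arc which equals $a$ at $t=0$ and lies in $E$ for all small $t>0$.
\item
A bounded function on $(0,1)$ which has a subanalytic graph and tends to $0$ at $0$ is $\mathrm{O}(t^\epsilon)$ for some $\epsilon>0$.
\end{enumerate}
\end{proposition}

We also need the power series version of Schanuel's conjecture.

\begin{proposition}[\cite{Ax71}]\label{prp:ax}
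If $y_1,\dots,y_N\in x\mathbb{C}[[x]]$ are linearly independent over $\mathbb{Q}$, then the field $\mathbb{C}(x)(y_1,\dots,y_N,\ee^{y_1},\dots,\ee^{y_N})$ has transcendence degree at least $N$ over $\mathbb{C}(x)$.
\end{proposition}

Linear independence of tanh neurons is traditionally proven by examining their complex poles~\cite{Fef94,VB21}.
We combine this argument with Proposition~\ref{prp:ax} in order to allow derivatives of all orders, and coefficients computed from the earlier layers.

\begin{lemma}\label{lmm:independence}
Consider a live network, and let $\K_l$ be the field generated over $\R$ by $x_1,\dots,x_d$ and by the exponentials of the preactivations of layers $1,\dots,l$.
Let $z_1,\dots,z_q$ be preactivations of a hidden layer $l$ such that $z_i\neq\pm z_{i'}$ for $i\neq i'$.
Then the functions $1$ and $\sigma^{(j)}(z_i)$, $1\leq i\leq q$, $j\geq0$, are linearly independent over $\K_{l-1}$.
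\end{lemma}

\begin{proof}
In a nontrivial relation, we may clear the denominators and restrict to a generic line of $\R^d$.
By analyticity, the relation remains nontrivial and the assumptions remain true.
We may thus suppose that $d=1$. We argue by induction on $l$.

\step{1}{Algebraic independence}
For $n\leq l$, let $\Gamma_n$ be the additive group generated by the preactivations of layer $n$, modulo constants.
It is free and of finite rank.
The sum of these groups is direct.
Indeed, for $n\geq2$, an element of $\Gamma_n$ is a real linear combination of the outputs of layer $n-1$, whereas $\Gamma_1+\dots+\Gamma_{n-1}$ is represented by elements of $\K_{n-2}$.
By the induction hypothesis, these two groups intersect trivially.

Let $y_1,\dots,y_N$ be the union of bases of $\Gamma_1,\dots,\Gamma_l$, with representatives vanishing at $x=0$.
The exponential of a preactivation of layer $n\leq l$ is a positive constant times a Laurent monomial in the $\ee^{y_h}$ of that layer.
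It follows that every $y_h$ belongs to $\R(x,\ee^{y_1},\dots,\ee^{y_N})$.
By Proposition~\ref{prp:ax}, the $\ee^{y_h}$ are algebraically independent over $\mathbb{C}(x)$.
In particular, those of layer $l$, which we gather in a vector $V$, are algebraically independent over $\K_{l-1}$.

\step{2}{Poles}
Write $\ee^{2z_i}=c_iV^{\nu_i}$, where $c_i>0$ and $\nu_i$ is a nonzero integer vector.
We have $\sigma^{(j)}(z)=Q_j(\ee^{2z})$, where $Q_0(u)=\frac{u-1}{u+1}$ and $Q_{j+1}(u)=2uQ_j'(u)$.
The only pole of $Q_j$ is at $-1$, and it has order $j+1$.
By Step~1, a relation
\begin{equation*}
\lambda_0+\sum_{i,j}\lambda_{ij}Q_j(c_iV^{\nu_i})=0,\qquad\lambda_0,\lambda_{ij}\in\K_{l-1},
\end{equation*}
holds identically in the indeterminates $V$.

Substitute $V_h=u^{a_h}$, where the integer vector $a$ is orthogonal to none of the nonzero vectors among the $\nu_i$ and the $\nu_i\pm\nu_{i'}$.
Then $c_iV^{\nu_i}$ becomes $c_iu^{m_i}$ with $m_i\neq0$.
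Replacing $z_i$ by $-z_i$ changes each $\sigma^{(j)}(z_i)$ at most by a sign, so we may assume that $m_i>0$.
The pairs $(c_i,m_i)$ are then distinct.

Suppose that some $\lambda_{ij}$ is nonzero.
Among the indices $i$ that occur in the relation, choose one for which $m_i$ is largest, and let $u_\star\coloneqq c_i^{-1/m_i}\ee^{\mathrm{i}\pi/m_i}$.
For any other index $i'$ that occurs, $c_{i'}u_\star^{m_{i'}}\neq-1$: either its argument lies in $(0,\pi)$, or it equals $-c_{i'}/c_i$.
Hence only the terms of index $i$ have a pole at $u_\star$.
Their poles have distinct orders and cannot cancel, which is a contradiction.
So all the $\lambda_{ij}$ vanish, and so does $\lambda_0$.
\end{proof}

\end{document}
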